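# On the existence of face lattices with high semidefinite extension complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briët, Dadush and Pokutta showed by counting that some 0/1 polytopes have exponential semidefinite extension complexity. Their argument concerns a polytope with given coordinates. We ask how much of this hardness remains if one may choose any polytope with the same face lattice. For almost all 0/1 polytopes in $\mathbb R^n$, we show that every such realization has semidefinite extension complexity $\Omega((2^n/n)^{1/6})$. For simplicial 3-polytopes we determine the exponent. Every simplicial 3-polytope with $v$ vertices has a realization of semidefinite extension complexity at most $v^{1/6+o(1)}$ and linear extension complexity at most $v^{1/3+o(1)}$. For almost all of them, every realization needs $\Omega(v^{1/6})$ and $\Omega(v^{1/3})$, respectively. The upper bounds rest on a version of Steinitz's theorem in which each vertex has a short symbolic description.

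## 1 Introduction

The extension complexity of a polytope is the size of the smallest linear program whose feasible region projects onto it. Its semidefinite extension complexity is defined in the same way with semidefinite programs. Neither number is determined by the face lattice. A regular $v$-gon has a linear lift of size $O(\log v)$ (Ben-Tal and Nemirovski, 2001), whereas other $v$-gons need linear lifts of size $\Omega(\sqrt v)$ (Fiorini et al., 2012).

Briët, Dadush and Pokutta (2015) proved two existence theorems for semidefinite lifts. Some 0/1 polytopes in $\mathbb R^n$ need size $2^{n/4-o(n)}$, and some integral $v$-gons need size $\Omega((v/\log v)^{1/4})$. Both proofs rescale a factorization of the slack matrix, round it, and recover the vertex set from the result. Both therefore depend on where the vertices are. For polygons this is unavoidable, since the hardness disappears when the vertices are moved to a regular polygon. This suggests the following question.

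> *How much extension complexity can a face lattice force on all of its realizations?*

### 1.1 Related work

The counting method is due to Rothvoß (2013) in the linear case. It was simplified by Averkov et al. (2018) and extended to other cones by Brown et al. (2025). These arguments need the polytopes being counted to be quantitatively separated from one another, which arbitrary realizations need not be. Lower bounds for explicit polytopes, such as those of Lee et al. (2015), also use the values in the slack matrix.

Counting parameters gives bounds for *generic* realizations. For a simplicial 3-polytope with $v$ vertices these are $\Omega(v^{1/2})$ in the linear case (Padrol, 2016) and $\Omega(v^{1/4})$ in the semidefinite case (Gouveia et al., 2015). Kwan et al. (2022) showed that the exponent $1/2$ is attained by random polytopes inscribed in a sphere. We are not aware of an earlier construction of small lifts that covers every combinatorial type.

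The standard bounds that do apply to all realizations use the zero pattern of the slack matrix. The rectangle covering bound is exponential for some polytopes (Fiorini et al., 2015), but it is only $O(\log v)$ for simplicial 3-polytopes (Fiorini et al., 2013). In the semidefinite case the zero pattern of a $d$-polytope gives at most $d+1$, because the entrywise square of the slack matrix has semidefinite rank at most $d+1$; see Lee and Theis (2012).

Our lower bounds count sign conditions, as Goodman and Pollack (1986) and Alon (1986) did to count polytopes. Hrubeš (2020), Hrubeš and Talebanfard (2021) and Black et al. (2026) applied this method to lifts in order to count subsets of the cube. The work of Hrubeš and Talebanfard is the closest to ours: it contains a count with cubic exponent for linear lifts, and a table lookup on which Section 3 builds.

Our realizations use the spring embedding of Tutte (1963) and the Maxwell–Cremona correspondence, in the vector product form found in Lovász (2001). Realizing a triangulation by undoing many contractions at once is an idea of Das and Goodrich (1997).

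### 1.2 Contribution

We show that at most $2^{O(dr^6)}$ combinatorial types of $d$-polytopes have a realization with a semidefinite lift of size $r$. For linear lifts the bound is $2^{O(dr^3)}$ (Theorem 7). It follows that almost all 0/1 polytopes are exponentially hard in every realization (Theorem 8). It also follows that almost all simplicial 3-polytopes need sizes $\Omega(v^{1/6})$ and $\Omega(v^{1/3})$ in every realization.

These exponents are smaller than the generic ones, and one might expect them to be artifacts of the proof. Our main result is that they are exact (Theorem 11). Every simplicial 3-polytope has a single realization attaining both bounds up to a factor $2^{O((\log v)^{2/3})}$. The same holds for simple 3-polytopes, with $v$ the number of facets.

A lift this small has far fewer coefficients than the polytope has vertices, so each coefficient must describe many vertices. This creates two difficulties.

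First, each vertex needs a short description. We build the polytope in $O((\log v)^{1/3})$ rounds. Each round replaces vertices by tiny clusters whose shapes are polynomials of degree four in the previous coordinates.

Second, a lift that reads descriptions from a table returns meaningless values at fractional addresses, and we need an exact lift. We arrange that a fractional address moves the projected point into the interior of the polytope by more than the resulting error.

### 1.3 Outline

Section 2 fixes notation and states the tools we use from real algebraic geometry. Section 3 constructs the tables. Section 4 counts face lattices and treats 0/1 polytopes. Section 5 treats simplicial 3-polytopes, and Section 6 lists open problems.

## 2 Preliminaries

Logarithms are to base 2. We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices.

**Definition 1 (Extended formulation).** A *semidefinite extended formulation* of size $r$ of a convex set $K$ is a description
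$$K=\{x \mid \exists y:\ M(x,y)\succeq0,\ E(x,y)=0\},$$
where $M$ and $E$ are affine maps with real coefficients and $M$ takes values in the symmetric $r\times r$ matrices. It is *linear* if $M$ is diagonal. The smallest sizes of a linear and of a semidefinite formulation are denoted by $\operatorname{xc}_1(K)$ and $\operatorname{xc}_2(K)$.

For polytopes these are the usual $\operatorname{xc}$ and $\operatorname{xc}_{\mathrm{SDP}}$. Throughout, $\kappa\in\{1,2\}$ distinguishes the two cases. Thus $M$ takes values in a space of dimension at most $r^\kappa$.

Affine images cost nothing, and sizes add when systems of constraints are combined. For nonempty compact convex sets, homogenizing the formulations gives the usual disjunctive bound
$$\operatorname{xc}_\kappa\Big(\operatorname{conv}\bigcup_i K_i\Big)\le\sum_i\big(\operatorname{xc}_\kappa(K_i)+1\big).\tag{1}$$

**Definition 2 (Combinatorial extension complexity).** A *realization* of a polytope $P$ is a polytope whose face lattice is isomorphic to that of $P$. We let $\operatorname{cxc}_\kappa(P)$ be the minimum of $\operatorname{xc}_\kappa$ over all realizations of $P$.

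By the factorization theorem (Yannakakis, 1991; Gouveia et al., 2013; Fiorini et al., 2015), a polytope and its polar have the same $\operatorname{xc}_\kappa$.

A *cell* of a finite family of real polynomials is a connected component of a set on which each of them has a prescribed sign. The following facts are from Basu, Pollack and Roy (2006). Part (a) is Algorithm 14.1 with its complexity analysis, (b) is Theorem 5.16 with the bounds of Section 11.1, and (c) follows from Theorem 7.30. All implied constants are absolute. In particular, they do not depend on the number of variables $\theta$.

**Theorem 3.** *Let $M\ge2$.*

*(a) Let $f(\theta,z)$ be a polynomial of degree at most 6, with $z\in\mathbb R^k$. There is a family of $2^{O(k)}$ polynomials in $\theta$, of degree $2^{O(k)}$, such that the truth of "$\exists z: f(\theta,z)=0$" is constant on each of its cells.*

*(b) Let $\mathcal B$ consist of at most $M$ polynomials of degree at most $M$ in $(\theta,\alpha)$, with $\alpha\in\mathbb R$. There is a family $\mathcal B'$ of $M^{O(1)}$ polynomials in $\theta$, of degree $M^{O(1)}$, with the following property. Let $S$ be a connected semialgebraic set on which the signs of $\mathcal B'$ are constant. Then there are continuous semialgebraic functions $\xi_1<\dots<\xi_t$ on $S$ such that the signs of $\mathcal B$ are constant on each graph, and on each band into which the graphs cut $S\times\mathbb R$.*

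*(c) A family of at most $M$ polynomials of degree at most $M$ in $\ell\ge1$ variables has $M^{O(\ell)}$ cells.*

## 3 Storing tables in small lifts

We begin with a lift that extracts $N$ bits from two real numbers. Bit extraction of this kind is familiar from neural networks (Bartlett et al., 1998). The linear construction below is a deformed cube in the manner of Klee and Minty (1972). The semidefinite one obtains $N$ nearly independent products from one matrix product, in the spirit of Strassen (1987).

**Lemma 4 (Decoding lemma).** *Let $N=m^2$. There is a compact convex set $\mathcal D\subseteq\mathbb R^2\times\mathbb R^N$ with $\operatorname{xc}_\kappa(\mathcal D)=O(N^{1/\kappa})$ and the following property. For every $\sigma\in\{\pm1\}^N$ there is a key $(\theta,\tau)\in[-1,1]^2$ such that exactly one $t$ satisfies $(\theta,\tau,t)\in\mathcal D$. This $t$ lies in $[-1,1]^N$, and $\sigma_gt_g>0$ for all $g$.*

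*Proof.* For $\kappa=1$, define $\mathcal D$ by
$$t\in[-1,1]^N,\qquad t_1=\theta,\qquad t_{g+1}\ge3|t_g|-2\quad(g<N),\qquad \tau=\sum_g7^{-g}t_g .$$
Put $t^*_N=\sigma_N$ and $t^*_g=\sigma_g(t^*_{g+1}+2)/3$. Then $t^*$ is feasible and has the required signs, and we take its values of $\theta,\tau$ as the key.

Let $t$ be another solution with this key, and put $\delta=t-t^*$. Then $\delta_1=0$ and $\delta_{g+1}\ge-3|\delta_g|$. Hence
$$\sum_g7^{-g}|\delta_g|=\sum_g7^{-g}(|\delta_g|-\delta_g)\le\frac67\sum_g7^{-g}|\delta_g|,$$
so $\delta=0$.

For $\kappa=2$, number the pairs $(i,j)\in[m]^2$ by $g=1,\dots,N$ so that $i-j$ is nondecreasing. Given $z\in\mathbb R^N$, let $A_1(z)$ and $A_2(z)$ be the $m\times2m$ matrices with
$$A_1(z)_{i,i+j}=A_2(z)_{j,i+j}=z_{ij}$$
and all other entries zero. Put $Q(z)=A_1(z)A_2(z)^{\mathsf T}$, so that
$$Q(z)_{ij}=z_{ij}^2+\sum_{u\ne0}z_{i,j+u}\,z_{i+u,j},$$
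where entries outside $[m]^2$ are zero. Each term of the sum has one factor that comes later than $(i,j)$, and these factors are distinct for distinct $u$.

Set $\eta=1/25$, $\omega_1=\eta$ and $\omega_{g+1}=\eta\omega_g^2$, and write $z_g=\omega_gt_g$. For $t\in[-1,1]^N$ we obtain
$$|E_g(t)|\le\omega_g^{-2}\sum_{h>g}\omega_h\le2\eta<\frac1{12},\qquad\text{where } E_g(t)=\frac{Q(z)_g}{\omega_g^2}-t_g^2 .$$

Let $F$ be the $2m\times2m$ matrix with $A_1(z)$ placed above $A_2(z)$. Introduce a symmetric matrix $Y$ of the same order, and let $y$ be its upper right $m\times m$ block. Define $\mathcal D$ by
$$Y\succeq FF^{\mathsf T},\qquad \tau=\tfrac12\operatorname{Tr}Y\le1,\qquad t_1=\theta,\qquad t_{g+1}=\frac{6y_g}{\omega_g^2}-3\quad(g<N).$$
By Schur complements this system has size $4m+1$. All its variables are bounded, so $\mathcal D$ is compact.

With the convention $t_{N+1}=0$, consider the continuous map
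$$t\mapsto\Big(\sigma_g\sqrt{(3+t_{g+1})/6-E_g(t)}\Big)_g$$
on $[-1,1]^N$. The radicands lie in $[1/4,3/4]$, so Brouwer's theorem gives a fixed point $t^*$. It has the required signs. It is feasible with $Y=FF^{\mathsf T}$ and key $(t_1^*,\|z^*\|^2)$.

Take any solution with this key, and put $\rho=\|z-z^*\|$. The positive semidefinite matrix $Y-FF^{\mathsf T}$ has trace $2(\|z^*\|^2-\|z\|^2)$, so $\|z\|\le\|z^*\|\le1$. Its off-diagonal block has norm at most half its trace, which gives $\|y-Q(z)\|\le2\rho$. Bilinearity gives $\|Q(z)-Q(z^*)\|\le2\rho$.

Finally, $z_1=z_1^*$ and $z_{g+1}-z^*_{g+1}=6\eta\,(y_g-Q(z^*)_g)$. Therefore $\rho\le24\eta\rho$, and $\rho=0$. ∎

**Lemma 5.** *For every $X\subseteq\{0,1\}^n$ there is a compact convex set $K\subseteq[0,1]^n$ with $K\cap\{0,1\}^n=X$ and $\operatorname{xc}_\kappa(K)=O(n2^{n/(3\kappa)})$.*

*Proof.* After adding at most five coordinates fixed to zero, we may assume that $n=3k$ with $k$ even. Let $N=2^k$, and index $\mathbb R^N$ by $\{0,1\}^k$.

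To *switch* $z\in\mathbb R^N$ by a scalar $\alpha$ means to bound a norm of $z$ by $2N\alpha$. For $\kappa=1$ we use the maximum norm. For $\kappa=2$ we use the operator norm of $z$ arranged as a square matrix. A switch has size $O(N^{1/\kappa})$. It forces $z=0$ when $\alpha=0$, and it permits all of $[-2,2]^N$ when $\alpha=1$.

Let $u\in[0,1]^k$. For each of the $2k$ half-cubes $H=\{x\in\{0,1\}^k:x_i=\beta\}$, let $\alpha_H(u)$ be $u_i$ if $\beta=1$ and $1-u_i$ if $\beta=0$. We use two constraints.

- "$z$ is supported at $u$": for each $H$, the restriction of $z$ to $H$ is switched by $\alpha_H(u)$.
- "$z$ vanishes at $u$": we have $z=\sum_Hz^H$, where $z^H$ is zero outside $H$ and is switched by $1-\alpha_H(u)$.

For Boolean $u$, each constraint enforces the property in its name and permits every $z\in[-2,2]^N$ with that property.

For $a,b\in\{0,1\}^k$, let $(\theta^{ab},\tau^{ab})$ be the key of the sign vector whose entry $c$ is positive exactly when $(a,b,c)\in X$. Let $K$ consist of the points $(a,b,c)\in[0,1]^{3k}$ for which the following system is feasible.

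1. The vector $e$ is supported at $a$, and its entries sum to 1.
2. The vectors $\big(\sum_{a'}e_{a'}\theta^{a'b'}-\theta\big)_{b'}$ and $\big(\sum_{a'}e_{a'}\tau^{a'b'}-\tau\big)_{b'}$ vanish at $b$.
3. We have $(\theta,\tau,t)\in\mathcal D$.
4. The vector $t-y\mathbf 1$ vanishes at $c$, and $y\ge0$.

All variables are bounded, so $K$ is compact. The size is $O(kN^{1/\kappa})$. At a Boolean point the system forces $(\theta,\tau)=(\theta^{ab},\tau^{ab})$ and $y=t_c$. It is therefore feasible exactly on $X$. ∎

We will use this in the following form, which also controls the error at fractional addresses.

**Corollary 6 (Table lemma).** *Let $\varphi:\mathbb R^B\to\mathbb R^q$ be affine. For each $w\in\{0,1\}^n$, let $S(w)$ be a set of at most $s$ points of $\varphi(\{0,1\}^B)$, and suppose these sets are not all empty. Then there are $\Lambda>0$ and a compact convex set $L\subseteq[0,1]^n\times\varphi([0,1]^B)$ such that*
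$$\operatorname{xc}_\kappa(L)=O\big(sBn2^{n/(3\kappa)}\big),$$
*$L$ contains every $\{w\}\times S(w)$, and all $(u,z)\in L$ and $w\in\{0,1\}^n$ satisfy*
$$\Lambda\|u-w\|_1\ge\begin{cases}\operatorname{dist}(z,\operatorname{conv}S(w))&\text{if }S(w)\neq\emptyset,\\[2pt] 1&\text{if }S(w)=\emptyset.\end{cases}\tag{2}$$

*Proof.* Let $W=\{w:S(w)\ne\emptyset\}$. Note that $\|u-w\|_1$ is an affine function of $u\in[0,1]^n$.

First consider a function $f:W\to\{0,1\}$. Apply Lemma 5 to $f^{-1}(0)$ and $f^{-1}(1)$ to obtain sets $K_0$ and $K_1$. By compactness there is $\delta>0$ such that each $K_\beta$ has $\ell_1$-distance at least $\delta$ from every Boolean point outside it. On $\operatorname{conv}(K_0\times\{0\}\cup K_1\times\{1\})$ we then have
$$\|u-w\|_1\ge\delta|z-f(w)|\quad(w\in W),\qquad \|u-w\|_1\ge\delta\quad(w\notin W).$$

For $s=1$, use one such set for each of the $B$ bits, with a common variable $u$, and apply $\varphi$. For general $s$, list each nonempty $S(w)$ as $s$ points, allowing repetitions, and take the convex hull of the $s$ resulting sets. The left side of (2) is affine and the right side is convex, so (2) is preserved. The size bound follows from (1). ∎

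## 4 0/1 polytopes with high semidefinite xc in every realization

A lift has few parameters, but its projection may have many vertices, so we cannot treat the vertices as additional variables. Instead we encode the face lattice as a finite subset of the plane.

**Theorem 7 (Counting face lattices).** *For $d,r\ge1$, at most $2^{O(dr^{3\kappa})}$ combinatorial types of $d$-polytopes satisfy $\operatorname{cxc}_\kappa\le r$.*

*Proof.* Put $D=r^\kappa$. Let $\mathbb S$ be the space of diagonal $r\times r$ matrices if $\kappa=1$, and of symmetric ones if $\kappa=2$. Let $P\subseteq\mathbb R^d$ be a $d$-polytope with $\operatorname{xc}_\kappa(P)\le r$.

Restrict a formulation of $P$ to the affine hull of its feasible set, and take a relative interior point as the origin. All matrices of the pencil then vanish on the kernel of its constant term. After a congruence and padding (see Averkov et al., 2018, Lemma 4), a translate of $P$ has the form
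$$K(\theta)=\{\pi y\mid I+A(y)\succeq0\},\qquad\theta=(A,\pi),$$
where $A$ is a linear map into $\mathbb S$ and $\pi$ is linear. Moreover, $0$ is an interior point of this translate, which we again call $P$.

As $P$ is bounded, $\ker A\subseteq\ker\pi$. We may thus take $y\in\mathbb R^D$. It follows that $d\le D$ and that $\theta$ has at most $2D^2$ coordinates.

The point $y=0$ is strictly feasible, so by conic duality the polar $P^\circ$ equals
$$K^*(\theta)=\{u\mid\exists Z\in\mathbb S:\ Z\succeq0,\ \operatorname{Tr}Z\le1,\ \pi^{\mathsf T}u+A^*(Z)=0\}.$$
After a generic rotation, the vertices of $P$ have distinct first coordinates, and so do those of $P^\circ$.

For arbitrary $\theta$, consider two bases $p^1,\dots,p^d\in K(\theta)$ and $u^1,\dots,u^d\in K^*(\theta)$ of $\mathbb R^d$ with
$$\langle p^1,u^i\rangle=\langle p^i,u^1\rangle=1\qquad(i\in[d]).$$
Let $\mathcal I(\theta)\subseteq\mathbb R^2$ be the set of all pairs $(p^1_1,u^1_1)$ that arise in this way.

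If $\theta$ comes from $P$, such bases exist exactly when $p^1$ is a vertex of $P$, $u^1$ is a vertex of $P^\circ$, and $p^1$ lies on the facet defined by $u^1$. Thus $\mathcal I(\theta)$ is finite and is the edge set of the vertex–facet incidence graph. Two of its points share a vertex when their first coordinates agree, and share a facet when their second coordinates agree.

The condition $(\alpha,\beta)\in\mathcal I(\theta)$ can be written with $O(dD)$ existentially quantified variables and equations of degree at most 3. To do so, write each positive semidefinite matrix or nonnegative slack as a square, and certify each basis by an inverse matrix. Summing the squares of the equations and applying Theorem 3(a), we get a family $\mathcal B$ in $(\theta,\alpha,\beta)$ on whose cells the condition is constant. Its size and degree are $2^{O(dD)}$.

Use Theorem 3(b) to eliminate $\beta$ and then $\alpha$, and also to eliminate $\alpha$ and then $\beta$. Let $\mathcal C$ be the union of the two resulting families in $\theta$. Its size and degree are again $2^{O(dD)}$.

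**Claim.** *All polytopes whose parameters lie in one cell $S$ of $\mathcal C$ are combinatorially equivalent.*

*Proof of claim.* The first elimination order partitions $S\times\mathbb R^2$ into connected pieces. The set
$$\{(\theta,\alpha,\beta)\mid\theta\in S,\ (\alpha,\beta)\in\mathcal I(\theta)\}$$
is a union of these pieces. If some $\theta\in S$ comes from a polytope, its fiber is finite. Then each piece in the union is a graph over a graph.

So $\mathcal I(\theta)$ consists of finitely many distinct points that move continuously over $S$. Two of them have equal first coordinates either everywhere on $S$ or nowhere. Their graphs are the connected components of the displayed set, so the other elimination order yields the same functions. It shows the same dichotomy for second coordinates. Hence the incidence graph is constant on $S$. ♦

By Theorem 3(c), the family $\mathcal C$ has $2^{O(dD\cdot D^2)}$ cells. ∎

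**Theorem 8.** *For large $n$, all but $2^{2^{n-1}}$ of the sets $X\subseteq\{0,1\}^n$ satisfy*
$$\operatorname{cxc}_2(\operatorname{conv}X)=\Omega\big((2^n/n)^{1/6}\big)\qquad\text{and}\qquad\operatorname{cxc}_1(\operatorname{conv}X)=\Omega\big((2^n/n)^{1/3}\big).$$

*Proof.* The set $X$ is determined by the face lattice of $\operatorname{conv}X$ together with the $n$ faces on which $x_i=0$, $i\in[n]$. Every nonempty face is determined by at most $n+1$ of its vertices, so there are $2^{O(n^2)}$ faces. Hence each combinatorial type accounts for $2^{O(n^3)}$ sets $X$.

By Theorem 7, at most $2^{O(n^3+nr^{3\kappa})}$ sets satisfy $\operatorname{cxc}_\kappa\le r$. Take $r=c(2^n/n)^{1/(3\kappa)}$ with $c>0$ a small constant. ∎

## 5 On the semidefinite xc of simplicial 3-polytopes

A *triangulation* is a simple graph with at least four vertices, drawn on the sphere so that all faces are triangles. Triangulations are 3-connected. By Steinitz's theorem they are exactly the graphs of simplicial 3-polytopes.

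Suppose a cycle of a triangulation bounds a disc that contains no chord of the cycle and at least one vertex in its interior. We call the set $C$ of these interior vertices a *patch*. Every triangle of the disc meets $C$, the set $C$ is connected, and every vertex of the cycle has a neighbor in $C$. Contracting $C$ to one vertex gives a triangulation.

An *$s$-reduction* contracts a possibly empty family of disjoint, mutually nonadjacent patches, each with at most $s$ vertices. Since the faces of a 2-connected plane graph are bounded by cycles, we have the following source of patches.

$(*)$ *If an induced subgraph $G[W]$ of a triangulation $G$ is 2-connected, then the nonempty vertex sets lying inside its faces are mutually nonadjacent patches.*

We also use that a simple bipartite planar graph with sides $U$ and $V$, in which all vertices of $U$ have degree at least 3, has $|U|\le\max\{0,2|V|-4\}$.

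The first lemma shows that a bounded number of reductions can shrink a triangulation by an arbitrarily large factor.

**Lemma 9 (Reduction lemma).** *Let $s\ge1$ be an integer. Every triangulation $G$ with $v$ vertices can be turned by five $6s$-reductions into a triangulation with at most $\max\{4,12v/s\}$ vertices.*

*Proof.* We first find the target by contracting single edges. An edge of a triangulation other than $K_4$ is *contractible* if its ends have exactly two common neighbors. Contracting such an edge gives a triangulation.

Each vertex $p$ of a contraction of $G$ stands for a connected set $C_p$ of vertices of $G$. Call $p$ *light* if $|C_p|<s$, and *heavy* otherwise. Contract contractible edges between light vertices for as long as possible, and call the result $H$. Then $|C_p|<2s$ for all $p$, and the number $h$ of heavy vertices is at most $v/s$.

**Claim.** *Either $H=K_4$, or $H$ has at most $12h$ vertices.*

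*Proof of claim.* Suppose $H\ne K_4$, and let $w$ be light. An edge $wq$ is contractible exactly when $q$ lies on no chord of the cycle of neighbors of $w$. In that case $q$ is heavy.

If the cycle has no chords, then $w$ has at least three heavy neighbors. At most $2h$ light vertices are of this kind.

Otherwise let $xy$ be a chord. Chords do not cross, so each of the two arcs between $x$ and $y$ has an interior vertex on no chord. This gives heavy neighbors $a,b$ of $w$ that are separated by the triangle $wxy$. In particular, $a$ and $b$ have at most three common neighbors, so each pair $\{a,b\}$ is chosen by at most three vertices $w$. The chosen pairs form a planar graph on the heavy vertices, so there are at most $3h$ of them. Thus at most $9h$ light vertices are of this second kind. ♦

We now reach $H$ in five reductions. For each face $pqr$ of $H$, choose a face of $G$ with one vertex in each of $C_p,C_q,C_r$. Such a face exists, because every face after an edge contraction is the image of a face before it. Call the chosen faces *anchor triangles* and their vertices *anchors*.

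Let $T_p$ be a minimal tree in $G[C_p]$ containing the anchors in $C_p$. For every vertex $x$ of $T_p$, each component of $T_p-x$ contains an anchor. Let $J$ be the union of all the trees and anchor triangles. Then $J$ is 2-connected. Indeed, after deleting $x\in T_p$, the other trees remain connected because $H-p$ is connected, and each component of $T_p-x$ is attached to them through an anchor.

Contracting the trees in $J$ gives a plane drawing of $H$ with some edges repeated. This drawing has as many triangular faces as $H$, and its other faces are digons. The anchor triangles account for all the triangular faces. So every other face of $J$ has the vertices of its boundary in $T_p\cup T_q$ for some edge $pq$ of $H$. The vertices inside that face lie in $C_p\cup C_q$, since every other $C_r$ is connected, avoids the boundary of the face, and contains $T_r$.

Apply $(*)$ with $W=V(J)$. The resulting patches have fewer than $4s$ vertices each. Contracting them is our first reduction, and we call the result $G'$.

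Each new vertex has at least three neighbors, all in some $T_p\cup T_q$. Assign it to one of these trees in which it has at least two neighbors. Let $C'_p$ consist of $V(T_p)$ and the vertices assigned to $T_p$.

To bound $|C'_p|$, contract the connected union of all other trees to a single vertex. Each vertex assigned to $T_p$ then has at least three neighbors in a set of $|V(T_p)|+1$ vertices. Hence $|C'_p|\le3|V(T_p)|<6s$.

Contracting all the sets $C'_p$ gives $H$. Moreover, for every $x\in C'_p$, each component of $G'[C'_p\setminus\{x\}]$ contains an anchor. This holds because the trees have this property and each assigned vertex has two neighbors in its tree.

Properly color $H$ with four colors, and contract the sets $C'_p$ one color at a time. Sets of the same color are nonadjacent. It remains to show that at each stage an uncontracted set $C'_q$ is a patch. Since $C'_q$ is connected, by $(*)$ it suffices to show that its complement is 2-connected.

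Delete $C'_q$ and one further vertex $x$, which belongs to or represents a set $C'_p$. The sets other than $C'_p$ and $C'_q$ form a connected subgraph, since $H$ is 3-connected. Each remaining component of $C'_p$ contains an anchor. That anchor is adjacent to two other trees, and at least one of them is not $T_q$. So the remaining graph is connected. ∎

Next we undo a reduction geometrically. The essential point is that the formulas have degree four, however large the patches are.

**Lemma 10 (Expansion lemma).** *Let $H$ arise from $G$ by an $s$-reduction, and let $w(i)$ be the image of a vertex $i$ of $G$. Let $P\subseteq\mathbb R^3$ realize $H$, with vertices $p_w$. There are vectors $d_i\in\mathbb R^3$ with the following properties.*

1. *For all small $\varepsilon>0$, the points $p_{w(i)}+\varepsilon d_i$ are the vertices of a polytope $P(\varepsilon)$ realizing $G$.*
2. *For each face of $G$, the affine function with unit gradient that is nonnegative on $P(\varepsilon)$ and vanishes on the corresponding facet converges as $\varepsilon\to0$.*
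3. *Each $d_i$ is a sum of at most $s$ vector products $n\times n'$. Here $n$ and $n'$ are sums of at most $s!\,9^s$ vectors of the form $(p_a-p_w)\times(p_b-p_w)$.*

*Proof.* Put $d_i=0$ unless $i$ lies in a contracted patch with at least two vertices. Fix such a patch $C$, with image $w$ and boundary cycle $q_1,\dots,q_m$.

Let $\nu_a=\pm(p_{q_a}-p_w)\times(p_{q_{a+1}}-p_w)$ be the outer normal of the facet $wq_aq_{a+1}$. The normal cone $N$ of $P$ at $p_w$ has extreme rays $\nu_1,\dots,\nu_m$. Its side $\operatorname{cone}(\nu_{a-1},\nu_a)$ is the normal cone of the edge $wq_a$. Number the cycle so that $\det(\nu_a,\nu_b,\nu_c)>0$ for $a<b<c$, and orient the disc of $C$ accordingly.

We assign a vector $n_f$ to each triangle $f$ of the disc. Call $f$ *inner* if all its vertices lie in $C$, and *outer* otherwise. Call it a *corner* if it contains an edge of the boundary cycle.

The triangles containing $q_a$ form a fan $f_0,\dots,f_h$ with $1\le h\le s$, running from the corner at $q_{a-1}q_a$ to the corner at $q_aq_{a+1}$. Put
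$$n_{f_t}=\frac{(h-t)\nu_{a-1}+t\nu_a}{h}.$$
For inner triangles, require
$$3n_f=\sum_{g\sim f}n_g,\tag{3}$$
where $g\sim f$ means that the triangles share an edge.

Let $\Gamma$ be the adjacency graph of the triangles of the disc. It is a plane graph whose outer cycle consists of the outer triangles and whose bounded faces correspond to the vertices of $C$.

**Claim.** *The system (3) has a unique solution. If $f,g,h$ are distinct triangles in positive cyclic order around a vertex $i\in C$, then $\det(n_f,n_g,n_h)>0$.*

*Proof of claim.* Let $\mathcal F$ be the set of spanning forests of $\Gamma$ in which each component contains exactly one outer triangle, its root. Write $\rho(f)$ for the root of the component of $f$. We use the identity
$$\det(n_f,n_g,n_h)=\frac1{|\mathcal F|}\sum_{\mathcal F}\det\big(n_{\rho(f)},n_{\rho(g)},n_{\rho(h)}\big).\tag{4}$$
It is a form of the all-minors matrix-tree theorem (Chaiken, 1982; see Fomin, 2001, for the related positivity in planar graphs), and has a short proof.

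Write the conditions on the vectors as $Ln=b$. The row of $L$ is $e_f$ for an outer triangle $f$. For an inner triangle it is $\sum_{g\sim f}(e_f-e_g)$, and the corresponding row of $b$ is zero. Let $E$ have rows $e_f,e_g,e_h$. Expand $\det L$ and $\det\begin{pmatrix}L&b\\E&0\end{pmatrix}$ by multilinearity, choosing one neighbor for each inner triangle.

A choice that contains a cycle has dependent rows. An acyclic choice is a forest in $\mathcal F$; its matrix has determinant 1, and its system has solution $n_{\rho(\cdot)}$. Thus $\det L=|\mathcal F|>0$, and taking Schur complements gives (4).

If the three roots in a term of (4) are distinct, they are joined to $f,g,h$ by disjoint paths. By planarity they occur in positive cyclic order on the outer cycle. So every term is nonnegative. A term is positive if its roots are distinct and do not lie in one fan.

To find such a term, complete the disc to a triangulation by joining a new vertex to its boundary. The dual of this triangulation is 3-connected. By Menger's theorem, $\Gamma$ contains three disjoint paths from $f,g,h$ to three corners. Stop each path at its first outer triangle.

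Suppose the three stopping points lie in one fan. Join the two stopped paths that end at the extreme stopping points by an arc across the face $i$. The resulting curve separates the middle stopping point from every corner not on the curve. The full middle path avoids the curve and ends at a corner, a contradiction.

Hence the stopping points do not lie in one fan. Extending the three stopped paths to a forest in $\mathcal F$ gives a positive term. ♦

By the maximum principle, each $n_f$ is a convex combination of the $\nu_a$. There are at most $2s$ inner triangles, so $|\mathcal F|\le9^s$. With $M=s!\,|\mathcal F|$, Cramer's rule shows that $Mn_f$ is a sum of $M$ of the vectors $\nu_a$, with repetitions.

For $i\in C$ put $N_i=\operatorname{cone}\{n_f:i\in f\}$. By the claim, in a cross-section of $N$ each $N_i$ is a strictly convex, positively oriented polygon. Their oriented boundaries add up to the boundary of $N$, traversed once. Counting winding numbers shows that the cones $N_i$ tile $N$.

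For an edge $ij$ within $C$, the cones $N_i$ and $N_j$ lie on opposite sides of a common wall. The cones $N_i$ with $i\in f\cap C$ cover a neighborhood of $n_f$ in $N$, so no other tile contains $n_f$. In particular, the vector of an inner triangle lies in the interior of $N$.

Let $ij$ be an edge within $C$, and let $f,g$ be its two triangles, with $g$ following $f$ in positive order around $i$. Prescribe
$$d_i-d_j=M^2\,n_f\times n_g.$$
By (3), these differences sum to zero around each inner triangle. Every cycle in $G[C]$ bounds a union of inner triangles, so the prescription is consistent. Setting $d_i=0$ at one vertex of $C$ gives property 3.

The function equal to $\langle d_i,\cdot\rangle$ on $N_i$ is continuous on $N$. It is strictly convex across each wall, because $\langle d_i-d_j,\cdot\rangle$ vanishes on the wall and is positive inside $N_i$. It is therefore convex, and the $N_i$ are its maximal domains of linearity. Consequently,
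$$\langle d_i,n_f\rangle\text{ is maximal over }i\in C\text{ exactly when }i\in f.\tag{5}$$

Now consider the three perturbed points of a triangle $f$ of the disc. Form two difference vectors, dividing by $\varepsilon$ when both ends lie in $C$. They converge to independent vectors orthogonal to $n_f$, as we check in three cases.

- If $f$ is a corner, the limits are two edge directions of a facet of $P$.
- If $f=ijq_a$ with $i,j\in C$, the limits are $d_i-d_j$ and $p_{q_a}-p_w$. They are independent because the wall between $N_i$ and $N_j$ does not lie in a side of $N$.
- If $f$ is inner, the limits are nonzero multiples of $n_f\times n_g$ and $n_f\times n_{g'}$ for two neighbors $g,g'$ of $f$. They are independent by the claim.

Thus the plane through the three points converges to the supporting plane of $P$ with outer normal $n_f$. That plane touches $P$ exactly in the image of $f$.

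For small $\varepsilon$, every vertex of $G$ whose image is outside this face of $P$ lies strictly below the perturbed plane. The boundary vertices $q_a$ belong to no contracted patch. So the only remaining vertices are those of $C\setminus f$, and these lie strictly below by (5).

All faces of $G$ outside these discs correspond to facets of $P$, which persist under small perturbations. Hence every face of $G$ spans a triangular facet of $P(\varepsilon)$. Every edge of these facets lies in two of them, so they are all the facets. This proves properties 1 and 2. ∎

We can now prove the main result.

**Theorem 11 (Best realizations of simplicial 3-polytopes).** *Every simplicial 3-polytope with $v$ vertices has a realization $P$ with*
$$\operatorname{xc}_2(P)\le v^{1/6}\,2^{O((\log v)^{2/3})}\qquad\text{and}\qquad\operatorname{xc}_1(P)\le v^{1/3}\,2^{O((\log v)^{2/3})}.$$
*For large $v$, all but a $2^{-v/2}$ fraction of the combinatorial types satisfy $\operatorname{cxc}_2=\Omega(v^{1/6})$ and $\operatorname{cxc}_1=\Omega(v^{1/3})$. The same statements hold for simple 3-polytopes with $v$ facets.*

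*Proof.* The statements for simple polytopes follow by polarity. There are $(256/27)^{v+o(v)}$ triangulations with $v$ vertices (Tutte, 1962), and hence at least $2^v$ for large $v$. The lower bounds then follow from Theorem 7 with $d=3$.

For the upper bounds, let $G$ be the given triangulation and put $\lambda=\lceil(\log v)^{1/3}\rceil$. Apply Lemma 9 a total of $\lambda$ times with parameter $12\cdot2^{\lambda^2}$. We obtain triangulations
$$G_0=K_4,\ G_1,\ \dots,\ G_k=G,\qquad k=5\lambda,$$
where $G_{j-1}$ is an $s$-reduction of $G_j$ and $s=72\cdot2^{\lambda^2}$.

Let $P_0=\operatorname{conv}\{0,e_1,e_2,e_3\}$. We obtain $P_j=P_{j-1}(\varepsilon_j)$ from Lemma 10, with the numbers $\varepsilon_j>0$ chosen successively below.

**Claim.** *Whatever the choice of $\varepsilon_1,\dots,\varepsilon_{j-1}$, the vectors $d_i$ used in round $j$ lie in the image of $\{0,1\}^B$ under a single affine map, where $B=2^{O(\lambda^2)}$.*

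*Proof of claim.* Suppose the coordinates of $P_{j-1}$ are values of integer polynomials in $\varepsilon_1,\dots,\varepsilon_{j-1}$. Suppose these have degree at most $\Delta$ and sum of absolute coefficients at most $h$. By property 3, the corresponding bounds for the $d_i$ are $4\Delta$ and $128s(s!\,9^s)^2h^4$. For $P_j$ they are $4\Delta+1$ and $129s(s!\,9^s)^2h^4$.

By induction, all degrees are at most $4^k$, and all coefficients have $O(4^ks\log s)$ bits. There are at most $(4^k+1)^k$ monomials. So each $d_i$ is specified by $2^{O(\lambda^2)}$ bits. Once the $\varepsilon$'s are fixed, it is an affine function of these bits. ♦

Let $n=\lceil\log v\rceil$, and identify the vertices of each $G_j$ with distinct elements of $\{0,1\}^n$. Properly color each $G_j$ with four colors. For a sequence of colors $\gamma=(\gamma_0,\dots,\gamma_j)$, let $I_\gamma$ be the set of vertices of $G_j$ whose image in $G_t$ has color $\gamma_t$ for every $t\le j$. This is an independent set, so it contains at most one vertex of each facet.

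For each $\kappa$ and each nonempty $I_\gamma$, we construct a compact convex set $Q_\gamma\subseteq\mathbb R^3\times[0,1]^n$ containing the points $(p_w,w)$, $w\in I_\gamma$.

Call an affine function $\ell$ on $\mathbb R^3$ *sharp* on $Q_\gamma$ if either $\ell(x)>0$ for all $(x,u)\in Q_\gamma$, or there are $w\in I_\gamma$ and $c>0$ with
$$\ell(p_w)=0,\qquad\ell(x)\ge c\big(\|x-p_w\|+\|u-w\|_1\big)\quad\text{for all }(x,u)\in Q_\gamma.\tag{6}$$
We maintain the invariant that every facet inequality $\ell\ge0$ of $P_j$ is sharp on $Q_\gamma$.

The invariant implies that every nonzero affine function $\ell$ that is nonnegative on $P_j$ is sharp. Indeed, $\ell$ is a positive combination of some facet functions. If $\ell$ vanishes at a point of $Q_\gamma$, then so does each of these functions. That point is then of the form $(p_w,w)$, and (6) for any one of them gives (6) for $\ell$.

For $j=0$, the set $I_\gamma$ is a single vertex $w$, and we take $Q_\gamma=\{(p_w,w)\}$.

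For the induction step, let $\gamma=(\gamma_0,\dots,\gamma_{j-1})$ and $\gamma'=(\gamma,\gamma_j)$, with $I_{\gamma'}\neq\emptyset$. Put
$$S(w)=\{(d_i,i)\mid i\in I_{\gamma'},\ w(i)=w\}.$$
Let $L$ and $\Lambda$ be given by Corollary 6, using $B+n$ bits. *Neither depends on $\varepsilon=\varepsilon_j$.* Define
$$Q_{\gamma'}=\{(x+\varepsilon y,u')\mid(x,u)\in Q_\gamma,\ (u,y,u')\in L\}.$$
This set is compact and convex. It contains $(p_i,i)$ for $i\in I_{\gamma'}$, where $p_i=p_{w(i)}+\varepsilon d_i$.

**Claim.** *For all sufficiently small $\varepsilon>0$, every facet inequality of $P_j$ is sharp on $Q_{\gamma'}$.*

*Proof of claim.* Let $\ell_\varepsilon$ be a facet function of $P_j$ with unit gradient. By property 2, it converges to a nonzero affine function $\ell_0$. This limit is nonnegative on $P_{j-1}$, and so it is sharp on $Q_\gamma$.

If $\ell_0>0$ on $Q_\gamma$, then by compactness $\ell_\varepsilon>0$ on $Q_{\gamma'}$ for small $\varepsilon$.

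Otherwise (6) holds for $\ell_0$, with some $w$ and $c$. For $(x,u)\in Q_\gamma$ and $(u,y,u')\in L$, write
$$\delta=\|x-p_w\|+\|u-w\|_1.$$
If $S(w)$ is empty, (2) gives $\delta\ge1/\Lambda$. Then $\ell_0(x)\ge c/\Lambda$, and again $\ell_\varepsilon>0$ on $Q_{\gamma'}$ for small $\varepsilon$.

If $S(w)$ is nonempty, (2) gives a convex combination $\sum_i\mu_i(d_i,i)$ of its elements within distance $\Lambda\delta$ of $(y,u')$. Since $\langle\nabla\ell_0,x-p_w\rangle=\ell_0(x)\ge c\delta$, we obtain
$$\begin{aligned}
\ell_\varepsilon(x+\varepsilon y)&=\sum_i\mu_i\ell_\varepsilon(p_i)+\langle\nabla\ell_\varepsilon,x-p_w\rangle+\varepsilon\Big\langle\nabla\ell_\varepsilon,\ y-\sum_i\mu_id_i\Big\rangle\\
&\ge\sum_i\mu_i\ell_\varepsilon(p_i)+\big(c-\|\nabla\ell_\varepsilon-\nabla\ell_0\|-\varepsilon\Lambda\big)\delta\\
&\ge\sum_i\mu_i\ell_\varepsilon(p_i)+\frac c2\,\delta
\end{aligned}$$
for all small $\varepsilon$, uniformly in the point considered.

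Fix such an $\varepsilon$. The numbers $\ell_\varepsilon(p_i)$ are nonnegative, and at most one of them is zero because $I_{\gamma'}$ is independent. If none is zero, then $\ell_\varepsilon>0$ on $Q_{\gamma'}$.

If $\ell_\varepsilon(p_{i_0})=0$, the last line is at least a positive constant times $1-\mu_{i_0}+\delta$. The distance from $(x+\varepsilon y,u')$ to $(p_{i_0},i_0)$ is at most a constant times the same quantity. This proves (6). ♦

There are finitely many facets, color sequences and values of $\kappa$, so one choice of $\varepsilon_j$ serves them all. This completes the induction.

Let $P=P_k$. By sharpness, the projection of each final set $Q_\gamma$ to $\mathbb R^3$ lies in $P$. Every vertex of $P$ belongs to one of these at most $4^{k+1}$ projections. Hence $P$ is exactly their convex hull.

Each $Q_\gamma$ is built from $k$ tables. By (1) and Corollary 6,
$$\operatorname{xc}_\kappa(P)\le4^{k+1}\,k\cdot O\big(s(B+n)\,n\,2^{n/(3\kappa)}\big)=v^{1/(3\kappa)}\,2^{O(\lambda^2)}.$$
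Since $\lambda^2=O((\log v)^{2/3})$, the theorem follows. ∎

## 6 Final remarks

Theorem 11 shows that the exponents in Theorem 7 cannot be improved. The number of combinatorial types of 3-polytopes that admit a semidefinite lift of size $r$ is $2^{r^{6+o(1)}}$, and for linear lifts it is $2^{r^{3+o(1)}}$. We make no claim about encoding length: our realizations involve very small numbers $\varepsilon_j$, and the lifts use coefficients of very high precision.

The following questions remain open.

**Problem 1.** Do the upper bounds of Theorem 11 hold for all 3-polytopes? Our perturbations use that all facets are triangles. Can the factor $2^{O((\log v)^{2/3})}$ be replaced by a constant?

**Problem 2.** Is $1/6$ the correct constant in the exponent of Theorem 8? We have no matching realization theorem for 0/1 polytopes.

**Problem 3.** Is there an explicit family of triangulations all of whose realizations have extension complexity $v^{\Omega(1)}$?
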